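# A Short Proof of the Brownian Sheet Limit for Bivariate Partial Sums of Locally Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-normalized CUSUM tests of Heinrichs (2025) rest on the weak convergence of a bivariate partial sum process to a Brownian sheet integral. A short, self-contained proof of this theorem is given. Its hypotheses are shown to force polynomial decay of the dependence measure. This leads, by Doob's inequality, to a maximal inequality that holds for every reordering of the sample and yields both stochastic equicontinuity and Lyapunov's condition. The limiting variance is identified by dominated convergence. Chaining, small blocks and a growing truncation lag are not needed, and the theorem is obtained for all block lengths with $b_n\to\infty$ and $b_n=o(n)$.

## 1 Introduction

Tests for a change in the mean of a time series are commonly built from cumulative sums (Page, 1954). For stationary data, their limits contain the long-run variance as a scalar factor, which self-normalization removes (Shao and Zhang, 2010). For locally stationary data, the long-run variance is a function $\sigma^2(\cdot)$ of rescaled time, and this cancellation breaks down. Using a permutation due to Heinrichs and Dette (2021), Heinrichs (2025) therefore gave the partial sum process a second argument. The main theorem of that paper, Theorem 5, states that the resulting centered process satisfies

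$$
G_n\rightsquigarrow G,\qquad G(t,s)=\int_{[0,t]\times[0,s]}\sigma(x)\,\mathrm dB(u,x), \tag{1}
$$

where $B$ is a standard Brownian sheet.

The original proof first replaces the errors by $m_n$-dependent variables. It treats the finite-dimensional distributions with big and small blocks. For equicontinuity, it runs a separate chaining argument in each coordinate, based on fourth-moment expansions and a lemma of Kley et al. (2016), and then bounds the two chaining remainders. A later revision reworks the equicontinuity part. Our comparison with that revision relies on the description in its Remarks 4 and 8: it keeps the big and small blocks, uses the $m_n$-dependent approximation in both halves of the proof, and needs an auxiliary lemma requiring $m_n^6=o(n)$.

We know of no other proof of (1). Heinrichs and Mies (2026) discuss the result but develop a different normalization. Related limit theorems have been derived with big and small blocks (Heinrichs and Rodríguez, 2026) and by strong Gaussian approximation (Heinrichs, 2026).

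The proof given here starts from the observation that the conditions on $m_n$ force the dependence measure to decay at least cubically. At this rate, the errors can be split into families of independent variables, and the resulting bounds can simply be added. Independence survives reordering, so we obtain a maximal inequality in which the form of the permutation plays no role. Applied to strips of the unit square, it gives equicontinuity and Lyapunov's condition at once. The block structure enters only in one pointwise limit, which identifies the variance.

The individual devices are known. The coupling bound in Proposition 7 is due to Wu (2005). Telescoping expansions into $m$-dependent terms were used for maximal inequalities by Liu et al. (2013) and Phandoidaen and Richter (2022). The iteration of Doob's inequality goes back to Wichura (1969) and Cairoli (1970), and Heinrichs (2025) applies Cairoli's inequality to one of the chaining remainders. Controlling oscillations by maxima over strips follows Billingsley (1968, Theorem 8.3), and conditioning a block on its own innovations is a familiar variant of Bernstein's blocking method. The contribution of this note is the reduction of (1) to these elementary steps.

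Section 2 states the theorem and reduces it to two lemmas. Section 3 comments on the scope of the argument, and Section 4 contains the proofs. We write $\rightsquigarrow$ for weak convergence, $\|Z\|_q=\mathbb E[|Z|^q]^{1/q}$, and $|A|$ for the cardinality of a set $A$. Points of $[0,1]^2$ are ordered coordinatewise.

## 2 Bivariate Partial Sum Process

We adopt the setting of Heinrichs (2025). The observations are $X_{i,n}=\mu_{i,n}+\varepsilon_{i,n}$, $1\le i\le n$, with deterministic means and centered errors. Given an integer block length $b_n$, put $\ell_n=\lfloor n/b_n\rfloor$. Let $\pi$ be the permutation of $\{1,\dots,n\}$ that fixes all integers above $\ell_nb_n$ and satisfies

$$
\pi\big((r-1)\ell_n+j\big)=(j-1)b_n+r,\qquad 1\le j\le \ell_n,\quad 1\le r\le b_n. \tag{2}
$$

For $t,s\in[0,1]$, set

$$
S_n(t,s)=\frac1n\sum_{k=1}^nX_{\pi(k),n}\,\mathbb 1\big(k\le\lfloor tn\rfloor,\ \pi(k)\le\lfloor sn\rfloor\big),\qquad G_n=\sqrt n\,\big(S_n-\mathbb E[S_n]\big).
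$$

Attach to the $i$-th observation the point $z_i=(\pi^{-1}(i)/n,\ i/n)$. The substitution $i=\pi(k)$ then gives

$$
G_n(z)=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_{i,n}\,\mathbb 1(z_i\le z),\qquad z\in[0,1]^2. \tag{3}
$$

The errors are locally stationary in the sense of Zhou and Wu (2009). That is, $\varepsilon_{i,n}=H(i/n,\mathcal F_i)$, where $\mathcal F_i=(\eta_k)_{k\le i}$ for an i.i.d. sequence $(\eta_k)_{k\in\mathbb Z}$, and $H$ is continuous in its first and measurable in its second argument. Let $(\eta_k^*)_{k\in\mathbb Z}$ be an independent copy of the innovations, and let $\mathcal F_i^*$ be $\mathcal F_i$ with $\eta_0^*$ in place of $\eta_0$. The physical dependence measure and its tail sums are

$$
\delta(H,m)=\sup_{x\in[0,1]}\|H(x,\mathcal F_m)-H(x,\mathcal F_m^*)\|_2,\qquad \Theta_m=\sum_{k\ge m}\delta(H,k),\qquad m\ge0.
$$

The original theorem has the following two hypotheses.

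**Assumption 1.** The errors are centered and locally stationary, and:

1. $\Theta_m\to0$ as $m\to\infty$.
2. The map $x\mapsto H(x,\mathcal F_0)$ is Lipschitz from $[0,1]$ to $L^2$, and $\sup_x\|H(x,\mathcal F_0)\|_4<\infty$.
3. The series $\sigma^2(x)=\sum_{h\in\mathbb Z}\operatorname{Cov}\big(H(x,\mathcal F_0),H(x,\mathcal F_h)\big)$ converges and defines a Lipschitz function.

**Assumption 2.** We have $b_n\to\infty$ and $b_n^2/n\to0$. For some sequence $(m_n)$, the quantities $m_n^2/b_n$, $b_n^2m_n^2/n$ and $\sqrt n\,\Theta_{m_n}$ tend to $0$.

We use Assumption 2 only through a consequence that does not involve $(m_n)$.

**Assumption 2′.** We have $b_n\to\infty$, $b_n/n\to0$ and $\delta(H,m)=\mathcal O(m^{-3})$.

**Remark 3.** Assumption 2 implies Assumption 2′. Indeed,

$$
\frac{m_n^6}{n}=\Big(\frac{m_n^2}{b_n}\Big)^2\,\frac{b_n^2m_n^2}{n}\to0.
$$

Take $n=m^6$. For large $m$ we then have $m_n\le m$. Since the tail sums are non-increasing,

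$$
m^3\delta(H,m)\le m^3\Theta_m\le\sqrt n\,\Theta_{m_n}\to0\qquad(m\to\infty).
$$

**Theorem 4.** *Suppose that Assumption 1 holds, together with Assumption 2 or, more generally, Assumption 2′. Then $G_n\rightsquigarrow G$ in $\ell^\infty([0,1]^2)$, where $G$ is the continuous version of the process in (1).*

The theorem is a consequence of two lemmas.

**Lemma 5.** *Under Assumptions 1 and 2′, the finite-dimensional distributions of $G_n$ converge to those of $G$.*

**Lemma 6.** *Let $\omega_n(\rho)$ be the supremum of $|G_n(t,s)-G_n(t',s')|$ over $|t-t'|\le\rho$ and $|s-s'|\le\rho$. Under Assumptions 1 and 2′, there is a constant $C$ such that*

$$
\mathbb P\big(\omega_n(1/K)>\lambda\big)\le C\lambda^{-5/2}K^{-1/4}
$$

*for all $\lambda>0$ and all integers $1\le K\le n$.*

Recall the standard criterion of van der Vaart and Wellner (1996, Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8). A sequence of bounded processes on $[0,1]^2$ converges weakly in $\ell^\infty([0,1]^2)$ to a continuous process if its finite-dimensional distributions converge and its moduli of continuity satisfy $\lim_{\rho\downarrow0}\limsup_n\mathbb P(\omega_n(\rho)>\lambda)=0$ for all $\lambda>0$. Lemmas 5 and 6 verify these conditions and identify the limit, which proves Theorem 4. By (3), the suprema involved are maxima of finitely many random variables, so they are measurable.

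## 3 Conclusion

The Brownian sheet limit follows from one maximal inequality and one variance calculation. Besides being shorter, the argument decouples the block length from the serial dependence: under cubic decay, any $b_n\to\infty$ with $b_n=o(n)$ is admissible. This concerns the centered process only. The tests of Heinrichs (2025) also rely on an expansion of $\mathbb E[S_n]$, where $b_n^2/n\to0$ is used again.

The proof never uses the Lipschitz continuity of $\sigma^2$. Continuity of $H$ enters only in (9) below, and only as $L^2$-continuity at almost every point. Theorem 4 therefore remains true if $H$ has finitely many breaks in its first argument, as in the piecewise locally stationary model of Zhou (2013).

## 4 Proofs

Assumptions 1 and 2′ are in force throughout. We abbreviate $\varepsilon_i=\varepsilon_{i,n}$, $b=b_n$ and $\ell=\ell_n$, and fix

$$
p=5/2.
$$

Constants $C$ depend only on $H$ and the law of the innovations, and in Section 4.2 also on the coefficients $a_\nu$. Each $\delta(H,m)$ is finite, so Assumption 2′ gives

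$$
\delta(H,m-1)\le Cm^{-3}\quad(m\ge1),\qquad\text{and hence}\qquad\sum_{m\ge0}\Theta_m<\infty. \tag{4}
$$

Apart from martingale convergence, we rely on two textbook results.

- *Doob's inequality.* A non-negative submartingale $W_0,\dots,W_n$ satisfies $\|\max_kW_k\|_p\le\frac p{p-1}\|W_n\|_p$.
- *Lyapunov's theorem.* If a triangular array has independent centered entries $Y_k$ in each row, with $\sum_k\operatorname{Var}(Y_k)\to v\ge0$ and $\sum_k\mathbb E|Y_k|^p\to0$, then $\sum_kY_k\rightsquigarrow\mathcal N(0,v)$. For $v=0$, this is Chebyshev's inequality.

### 4.1 Auxiliary Results

Put $\varepsilon_i^{(0)}=\mathbb E[\varepsilon_i]=0$ and, for $m\ge1$,

$$
\varepsilon_i^{(m)}=\mathbb E[\varepsilon_i\mid\eta_{i-m+1},\dots,\eta_i],\qquad D_{i,m}=\varepsilon_i^{(m)}-\varepsilon_i^{(m-1)}.
$$

By martingale convergence, $\varepsilon_i=\sum_{m\ge1}D_{i,m}$ almost surely and in $L^2$.

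**Proposition 7.** *For all admissible indices,*

$$
\|D_{i,m}\|_2\le\delta(H,m-1),\qquad\|\varepsilon_i-\varepsilon_i^{(m)}\|_2\le\Theta_m,\qquad|\operatorname{Cov}(\varepsilon_i,\varepsilon_j)|\le\Theta_0\Theta_{|i-j|}.
$$

**Proof.** Let $\varepsilon_i'$ be $\varepsilon_i$ with $\eta_{i-m+1}$ replaced by $\eta^*_{i-m+1}$. Then $D_{i,m}=\mathbb E[\varepsilon_i-\varepsilon_i'\mid\eta_{i-m+1},\dots,\eta_i]$, and Jensen's inequality gives the first bound. Summing it gives the second, including the case $m=0$. For $i\le j$, the variable $\varepsilon_j^{(j-i)}$ is independent of $\varepsilon_i$. Hence $\operatorname{Cov}(\varepsilon_i,\varepsilon_j)=\mathbb E[\varepsilon_i(\varepsilon_j-\varepsilon_j^{(j-i)})]$, and the third bound follows from the Cauchy–Schwarz inequality. ∎

**Proposition 8.** *For $A\subset\{1,\dots,n\}$, let*

$$
M(A)=\sup_{z\in[0,1]^2}\Big|\frac1{\sqrt n}\sum_{i\in A}\varepsilon_i\,\mathbb 1(z_i\le z)\Big|.
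$$

*Then $\|M(A)\|_p\le C\sqrt{|A|/n}$.*

**Proof.** First consider independent centered variables $(\xi_i)_{i\in A}$ with $\|\xi_i\|_2\le\alpha$ and $\|\xi_i\|_4\le\beta$. Put $Z=\sum_{i\in A}\xi_i$ and

$$
W_k=\max_{0\le j\le n}\Big|\sum_{i\in A,\ i\le k}\xi_i\,\mathbb 1\big(\pi^{-1}(i)\le j\big)\Big|,\qquad 0\le k\le n.
$$

For each $j$, the sum is a martingale in $k$ for the natural filtration of the $\xi_i$. Thus $(W_k)$ is a submartingale. Moreover, $W_n$ is the largest absolute partial sum of the $\xi_i$, arranged by increasing $\pi^{-1}(i)$. By independence, these partial sums again form a martingale. Two applications of Doob's inequality give

$$
\big\|\max_kW_k\big\|_p\le\tfrac53\|W_n\|_p\le\big(\tfrac53\big)^2\|Z\|_p.
$$

Independence also gives $\mathbb E[Z^2]\le|A|\alpha^2$ and $\mathbb E[Z^4]\le3|A|^2\beta^4$. Since $\|Z\|_p\le\|Z\|_2^{3/5}\|Z\|_4^{2/5}$ by Hölder's inequality, we obtain

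$$
\Big\|\sup_z\Big|\sum_{i\in A}\xi_i\,\mathbb 1(z_i\le z)\Big|\,\Big\|_p=\big\|\max_kW_k\big\|_p\le C\,|A|^{1/2}\alpha^{3/5}\beta^{2/5}. \tag{5}
$$

Now fix $m\ge1$ and split $A$ into its residue classes $A_{m,1},\dots,A_{m,m}$ modulo $m$. Within one class, the centered variables $D_{i,m}$ are functions of disjoint sets of innovations, so they are independent. They satisfy $\|D_{i,m}\|_2\le Cm^{-3}$ by Proposition 7 and (4), and $\|D_{i,m}\|_4\le2\|\varepsilon_i\|_4\le C$.

Insert $\varepsilon_i=\sum_mD_{i,m}$ into $M(A)$, use the triangle inequality, and apply (5) to each class. As $\sum_r|A_{m,r}|^{1/2}\le(m|A|)^{1/2}$, this yields

$$
\|M(A)\|_p\le\frac C{\sqrt n}\sum_{m\ge1}m^{-9/5}\sum_{r=1}^m|A_{m,r}|^{1/2}\le C\sqrt{\frac{|A|}n}\,\sum_{m\ge1}m^{-13/10}.
$$

The last series converges. ∎

We apply the proposition to strips. For an integer $1\le K\le n$, partition $\{1,\dots,n\}$ into the intervals

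$$
I_k=\Big\{i:\ \frac{k-1}K<\frac in\le\frac kK\Big\},\qquad k=1,\dots,K.
$$

Each $I_k$ has at most $2n/K$ elements, and so does its image $\pi(I_k)$. Therefore

$$
\sum_{k=1}^K\mathbb E\big[M(I_k)^p+M(\pi(I_k))^p\big]\le CK^{1-p/2}=CK^{-1/4}. \tag{6}
$$

### 4.2 Proof of Lemma 5

We write the variance of a linear combination as an integral over the unit square and pass to the limit. We then approximate the linear combination by a sum of independent variables, for which (6) provides Lyapunov's condition.

**Proof.** Fix $a_1,\dots,a_d\in\mathbb R$ and points $(t_\nu,s_\nu)\in[0,1]^2$. Let $f(z)=\sum_{\nu=1}^da_\nu\mathbb 1\big(z\le(t_\nu,s_\nu)\big)$. This function is bounded, and it is continuous outside finitely many lines. The variable $\sum_\nu a_\nu G(t_\nu,s_\nu)$ is centered normal with variance

$$
v=\int_0^1\!\!\int_0^1f(u,x)^2\sigma^2(x)\,\mathrm du\,\mathrm dx.
$$

By (3) and the Cramér–Wold device, it suffices to show that

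$$
T_n:=\frac1{\sqrt n}\sum_{i=1}^nf(z_i)\,\varepsilon_i\rightsquigarrow\mathcal N(0,v). \tag{7}
$$

*Variance.* Let $c_n(i,h)=f(z_i)f(z_{i+h})\operatorname{Cov}(\varepsilon_i,\varepsilon_{i+h})$ if $1\le i+h\le n$, and $c_n(i,h)=0$ otherwise. By Proposition 7, $|c_n(i,h)|\le C\Theta_{|h|}$, which is summable over $h\in\mathbb Z$ by (4). On $(0,1)^2$, the function

$$
i_n=i_n(u,x)=(\lceil x\ell\rceil-1)b+\lceil ub\rceil
$$

takes each of the values $1,\dots,\ell b$ on a rectangle of area $1/(\ell b)$. Since $n-\ell b<b$,

$$
\operatorname{Var}(T_n)=\frac1n\sum_{h\in\mathbb Z}\sum_{i=1}^nc_n(i,h)=\frac{\ell b}n\sum_{h\in\mathbb Z}\int_0^1\!\!\int_0^1c_n\big(i_n(u,x),h\big)\,\mathrm du\,\mathrm dx+\mathcal O\Big(\frac bn\Big). \tag{8}
$$

Fix $h$ and $(u,x)\in(0,1)^2$, and put $j=\lceil x\ell\rceil$ and $r=\lceil ub\rceil+h$. As $b\to\infty$, we have $1\le r\le b$ for large $n$. Then (2) gives

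$$
z_{i_n+h}=\Big(\frac{(r-1)\ell+j}n,\ \frac{(j-1)b+r}n\Big)\longrightarrow(u,x),
$$

because $\ell b/n\to1$, $\ell/n\to0$ and $b/n\to0$. The case $h=0$ shows that $z_{i_n}\to(u,x)$ as well. By stationarity of the innovations and $L^2$-continuity of $H$,

$$
\operatorname{Cov}(\varepsilon_{i_n},\varepsilon_{i_n+h})=\operatorname{Cov}\Big(H\big(\tfrac{i_n}n,\mathcal F_0\big),H\big(\tfrac{i_n+h}n,\mathcal F_h\big)\Big)\longrightarrow\operatorname{Cov}\big(H(x,\mathcal F_0),H(x,\mathcal F_h)\big)=:\gamma_h(x). \tag{9}
$$

Thus the integrand in (8) tends to $f(u,x)^2\gamma_h(x)$ almost everywhere. Since $\sum_h\gamma_h=\sigma^2$, dominated convergence in $(h,u,x)$ gives $\operatorname{Var}(T_n)\to v$.

*Normality.* Take the intervals $I_k$ with $K=\lceil n^{1/4}\rceil$, and define

$$
Z_k=\frac1{\sqrt n}\sum_{i\in I_k}f(z_i)\,\varepsilon_i,\qquad Y_k=\mathbb E\big[Z_k\mid(\eta_j)_{j\in I_k}\big].
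$$

Then $T_n=\sum_kZ_k$, and the $Y_k$ are centered and independent. If $i$ is the $m$-th element of $I_k$, then $\mathbb E[\varepsilon_i\mid(\eta_j)_{j\in I_k}]=\varepsilon_i^{(m)}$, because the innovations after time $i$ are independent of $\mathcal F_i$. Proposition 7 and (4) now yield

$$
\Big\|T_n-\sum_{k=1}^KY_k\Big\|_2\le\frac{CK}{\sqrt n}\sum_{m\ge1}\Theta_m\longrightarrow0. \tag{10}
$$

In particular, $\sum_k\operatorname{Var}(Y_k)\to v$. Moreover, $|Z_k|\le M(I_k)\sum_\nu|a_\nu|$. By Jensen's inequality and (6),

$$
\sum_{k=1}^K\mathbb E|Y_k|^p\le\sum_{k=1}^K\mathbb E|Z_k|^p\le CK^{-1/4}\longrightarrow0.
$$

Lyapunov's theorem gives $\sum_kY_k\rightsquigarrow\mathcal N(0,v)$, and (7) follows from (10). ∎

### 4.3 Proof of Lemma 6

A small move in one argument of $G_n$ only affects the observations in a thin strip, and (6) controls all strips simultaneously.

**Proof.** Let $J_k=[\frac{k-1}K,\frac kK]$. If $s,s'\in J_k$, the indicators $\mathbb 1(z_i\le(t,s))$ and $\mathbb 1(z_i\le(t,s'))$ agree for all $i\notin I_k$. Hence, by (3),

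$$
|G_n(t,s)-G_n(t,s')|\le2M(I_k)\qquad\text{for all }t\in[0,1].
$$

In the same way, if $t,t'\in J_k$, then

$$
|G_n(t,s)-G_n(t',s)|\le2M(\pi(I_k))\qquad\text{for all }s\in[0,1].
$$

Two numbers in $[0,1]$ at distance at most $1/K$ lie in one interval $J_k$ or in two intervals with a common endpoint. Every increment in the definition of $\omega_n(1/K)$ is therefore a sum of at most four increments of the above types, so

$$
\omega_n(1/K)\le8\max_{1\le k\le K}\max\big\{M(I_k),M(\pi(I_k))\big\}.
$$

By (6), $\mathbb E[\omega_n(1/K)^p]\le CK^{-1/4}$, and Markov's inequality completes the proof. ∎
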